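# Least-squares polynomial approximation from O(N) independent samples, uniformly in dimension and degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for weighted least squares with independent samples require $N\log N$ evaluations for a space of dimension $N$. We remove the logarithm for polynomials of total degree $k$ in $d\ge2$ variables, with constants that depend on neither $d$ nor $k$. The result covers sampling from the equilibrium measure of the ball, and Christoffel sampling on the cube with uniform, Chebyshev and other ultraspherical weights. From $S\ge CN$ independent samples we construct an unbiased estimator of the orthogonal projection. Its mean-square error is at most $1+CN/S$ times the best possible, with no additive term.

## 1. Introduction and main results

Let $w$ be a probability measure on a compact set $D\subset\mathbb R^d$, and let $P$ be an $N$-dimensional space of polynomials. Write $\|\cdot\|$ for the norm of $L^2_w$, $\Pi$ for the orthogonal projector onto $P$, $\phi=(\phi_1,\dots,\phi_N)^T$ for an orthonormal basis, and $K=|\phi|^2$. The problem is to approximate $\Pi f$ from the values of $f$ at $S$ independent points with a common law $v$.

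Narayan, Jakeman and Zhou [14] take $v$ to be the equilibrium measure of $D$ and solve a least-squares problem with weights $N/K$. Let $R$ be the Gramian of $\phi$ for the measure $\widetilde w=(N/K)v$. Building on [3], they show that if $|f|\le L$ and $S/(N\log S)\ge C(1+r)/\lambda_{\min}(R)$, then the truncated estimator has mean-square error at most
$$
\|f-\Pi f\|^2+\frac{\varepsilon(S)}{\lambda_{\min}(R)}\|f-\Pi f\|_{\widetilde w}^2+\frac{8L^2}{S^r}+4\kappa^2(R)\,d^2(f). \tag{1.1}
$$
Here $\varepsilon(S)=O(1/\log S)$, $\kappa(R)$ is the condition number, and $d(f)$ is a bias that does not decrease with $S$.

Cohen and Migliorati [4], see also [9], sample from the Christoffel measure $Kw/N$. They obtain the bound $(1+\varepsilon(S))\|f-\Pi f\|^2+2\|f\|^2S^{-r}$ when $S/\log S\ge C(1+r)N$. For general subspaces the logarithm is necessary, as piecewise constant functions show.

Sample sizes $O(N)$ have been reached by giving up independence. This is done by sparsification for general spaces [2, 6, 7], and by pivotal sampling for univariate polynomials [17]. Dependent designs also give unbiased estimators [5]. Independent points lose no logarithm for the $L^2$ recovery of Sobolev classes [11], but that result concerns rates for a class and not the best approximation of a given function. The survey [12] describes the current picture.

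We keep the samples independent. Let $P$ consist of the polynomials of total degree at most $k$, and consider two cases.

**(A)** $D$ is the unit ball, and $v=w$ is its equilibrium measure, with density proportional to $(1-|z|^2)^{-1/2}$.

**(B)** $D=[-1,1]^d$, $w$ has density proportional to $\prod_i(1-z_i^2)^{(\gamma-1)/2}$ with $\gamma\ge0$, and $v=Kw/N$. The Chebyshev weight is $\gamma=0$ and the uniform weight is $\gamma=1$.

The following statement summarizes Theorems 5.5 and 5.6.

**Theorem.** *There is a constant $C$, absolute in case (A) and depending only on $\gamma$ in case (B), such that the following holds for all $d\ge2$, $k\ge1$ and $S\ge CN$. If $z_1,\dots,z_S$ are independent with law $v$, the Gramian $\mathbf G=\frac1S\sum_s\frac{dw}{dv}(z_s)\phi(z_s)\phi(z_s)^T$ satisfies*
$$\mathbb E\operatorname{tr}\mathbf G^{-1}\le CN.$$
*For every $f\in L^2_w$, the estimator $\widehat f\in P$ of Algorithm 1 satisfies*
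$$
\mathbb E\widehat f=\Pi f,\qquad \mathbb E\|f-\widehat f\|^2\le\Big(1+\frac{CN}{S}\Big)\|f-\Pi f\|^2. \tag{1.2}
$$

Compared with (1.1), the logarithm, the matrix $R$, the bias, the additive term and the boundedness assumption have all disappeared. In particular, polynomials in $P$ are recovered exactly almost surely. This requires $S\ge N$, so the sample size is optimal up to a constant independent of $d$ and $k$. Remark 5.7 treats other weights on the ball with the same samples.

The theorem is narrower than (1.1) in its choice of domains and index sets. The estimator also combines three least-squares fits instead of using one.

The proof does not show that $\mathbf G$ is close to the identity. It bounds the expected inverse Christoffel function of the *sample* at each fixed point, by an induction over smaller and smaller regularization parameters.

## 2. Setup

### 2.1. Orthogonal polynomials and sampling measures

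The equilibrium measure of the ball is the projection of the uniform measure on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$. In case (A) we lift each sample to one of its two preimages at random, and we regard $f$ as a function even in $z_{d+1}$. Passing to all polynomials of degree at most $k$ on the sphere at most doubles $N$. Taking even parts is an orthogonal projection that maps this space onto $P$. Restricting to $P$ can only decrease $\operatorname{tr}\mathbf G^{-1}$. It therefore suffices to prove the theorem on the sphere.

From now on $(\Omega,w)$ is either the sphere with its uniform measure or the cube of case (B). Let $P_l$ be the polynomials of degree at most $l$ on $\Omega$, with dimension $N_l$, reproducing kernel $K_l(\cdot,\cdot)$ and diagonal $K_l(\cdot)$. We omit the index when $l=k$. In both cases $v=Kw/N$. Put
$$l_0=k+\lfloor k/d\rfloor,\qquad d_*=\min\{k,d\},\qquad \vartheta=\min\{d,\log N\}.$$

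Positive constants $c,C$ depend at most on $\gamma$ and may change from line to line. Counting monomials gives $\max\{2^{d_*},1+kd,\binom k2\binom d2\}\le N\le2(k+1)^d$. Hence
$$
d_*\le C\vartheta,\qquad \log N\le C\vartheta\log(k+2),\qquad kd_*\log N\le CN. \tag{2.1}
$$

### 2.2. Discrete least-squares approximation

Let $B$ be a large integer, to be fixed in Theorem 5.5. Until then, constants do not depend on $B$. Put $\kappa=BK$ and $\mu=\kappa w=BNv$. For a finite sample $X$ and $t\ge0$, define
$$
\|p\|_X^2=\sum_{x\in X}\frac{p(x)^2}{\kappa(x)},\qquad
q_X^{l,t}(y)=\sup_{0\ne p\in P_l}\frac{p(y)^2/\kappa(y)}{\|p\|_X^2+t\|p\|^2},\qquad q_X=q_X^{k,0}.
$$
Adding points to $X$ decreases $q_X^{l,t}$. Let $\Pi_Xf$ denote the minimizer of $\|f-p\|_X$ over $p\in P$. Neither $q_X$ nor $\Pi_X$ depends on $B$.

Identify $P_l$ with $\mathbb R^{N_l}$ through an orthonormal basis, and define $\xi(z)$ by $\langle\xi(z),p\rangle=p(z)/\sqrt{\kappa(z)}$. With $G_X=\sum_{x\in X}\xi(x)\xi(x)^T$, we have
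$$
\int\xi\xi^Td\mu=I,\qquad q_X^{l,t}=\xi^T(G_X+tI)^{-1}\xi .
$$

### 2.3. Properties of the polynomial spaces

The analysis uses five properties, which are proved in Section 6.

**(P1)** $K_{l_0}\le CK$.

**(P2)** $\int p^4K^{-1}dw\le Ce^{-c\vartheta}\|p\|^4$ for $p\in P_{l_0}$.

**(P3)** For $y\in\Omega$ and each integer $m\ge0$ there is $\chi\in P_{2dm}$ with $\chi(y)=1$, $0\le\chi\le1$ and $\int\chi^2K\,dw\le N(C/(m+1))^d$.

**(P4)** For $y\in\Omega$ and $d^2\le L\le k$ there are probability measures $\nu,\nu'$ with $\nu\ge c_1\nu'$ and $\nu'\le(Cd/L)^dKw$, such that
$$\log\frac{p(y)^2}{K(y)}\le\int\log\frac{p^2}{K}\,d\nu+C_1L\qquad(p\in P_{l_0}).$$
The constants $c_1>0$ and $C_1\ge1$ depend at most on $\gamma$.

**(P5)** $v\{p^2/K\le u\|p\|^2\}\le N^Cu^{1/(4kd_*)}$ for $0\ne p\in P$ and $u>0$.

By (P1) and (P2), for large $B$ and $k\le l\le l_0$,
$$
|\xi|\le1,\qquad \int\langle\xi,p\rangle^4d\mu\le\frac{\|p\|^4}{M},\qquad M:=cBe^{c\vartheta}. \tag{2.2}
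$$
In particular $q_X^{l,t}\le1/t$. We also have $B\le CM$ and $\vartheta\le C\log M$, and $M\to\infty$ as $B\to\infty$, uniformly in $d$ and $k$.

## 3. Least squares with pointwise selection

A sample of size $O(N)$ may have gaps in which its least-squares fit is unreliable. The function $q_X$ detects these gaps without using $f$. The algorithm computes three fits and, at each point, keeps the most reliable one.

> **Algorithm 1.**
>
> 1. Draw $S$ independent points from $v$. Form three groups $Y_1,Y_2,Y_3$ of size $\lfloor S/4\rfloor$, and let $Y_4$ contain the rest.
> 2. Compute the weighted least-squares fits $p_i=\Pi_{Y_i}f$ for $i=1,2,3$.
> 3. Set $\widetilde f(y)=p_i(y)$, where $i\in\{1,2,3\}$ is the first index minimizing $q_{Y_i}(y)$.
> 4. Return
> $$\widehat f=\Pi\widetilde f+\frac1{|Y_4|}\sum_{z\in Y_4}\frac{dw}{dv}(z)\,\big(f(z)-\widetilde f(z)\big)K(\cdot,z).$$

The estimator is linear in $f$. Computing $\Pi\widetilde f$ requires integrals of a known function, but no further values of $f$. Step 4 is the usual Monte Carlo correction of a preliminary approximation, as in [10].

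## 4. Background

### 4.1. Poisson samples

A *sample of rate $s$*, written $X_s$, is a Poisson process with intensity $s\mu$. Put $\nabla_zF(X)=F(X\cup\{z\})-F(X)$. We use two standard facts [13]. The first is the Mecke formula
$$\mathbb E\sum_{x\in X_s}F(x,X_s)=s\int\mathbb EF(z,X_s\cup\{z\})\,d\mu(z).$$
The second is the Poincaré inequality $\operatorname{Var}F(X_s)\le s\,\mathbb E\int(\nabla_zF)^2d\mu$.

Part (a) below is a known concentration inequality [19]. Part (b) is a form of the sprinkling principle of percolation theory. One argument proves both.

**Lemma 4.1.** *Let $F$ be bounded, with $\nabla_zF\le0$.*

*(a) If $s\int(\nabla_zF)^2d\mu\le\sigma^2$ for every configuration, then $\Pr[F(X_s)>\mathbb EF(X_s)+1]\le e^{-1/(2\sigma^2)}$.*

*(b) If $\nabla_zF\ge-1$, $s'>s$ and $\beta=1-s/s'$, then $\mathbb Ee^{\beta F(X_{s'})}\le e^{\beta\mathbb EF(X_s)}$.*

*Proof.* For $0\le\tau\le1$, let $\Phi_\tau(X)=\mathbb EF(X\cup X'_{(1-\tau)s})$, where $X'$ is an independent sample. Let $g(\tau)=\mathbb Ee^{\beta\Phi_\tau(X_{\tau s'})}$. Then
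$$
g'(\tau)=\mathbb E\Big[e^{\beta\Phi_\tau}\int\big(s'(e^{\beta\nabla_z\Phi_\tau}-1)-s\beta\nabla_z\Phi_\tau\big)d\mu(z)\Big].
$$
For (a), take $s'=s$. Since $e^x-1-x\le x^2/2$ for $x\le0$, we get $g'\le\beta^2\sigma^2g/2$. Now apply Markov's inequality with $\beta=\sigma^{-2}$. For (b), the inequality $1-e^{-x}\ge(1-\beta)x$ on $[0,\beta]$ gives $g'\le0$. ∎

### 4.2. Polynomial inequalities

*Remez inequality* (see [15]). A nonzero trigonometric polynomial $F$ of degree at most $k$ satisfies
$$
\big|\{\theta\in[-\pi,\pi]:|F(\theta)|\le\eta^{2k}\|F\|_\infty\}\big|\le C\eta. \tag{4.1}
$$

*Beckner's inequality* [1]. If $p=\sum_jp_j$ is an expansion in spherical harmonics on $\mathbb S^d$, then
$$
\|p\|_{L^4_w}^2\le\sum_jg_j\|p_j\|^2,\qquad g_j=\prod_{i=0}^{j-1}\frac{i+3d/4}{i+d/4}. \tag{4.2}
$$

*Ultraspherical estimates* [16, 18]. Let $\varphi_j$ be the univariate orthonormal polynomials of case (B). Put $x=\cos\theta$ and $s_j(\theta)=(|\sin\theta|+\frac1{j+1})^{-\gamma}$. Then
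$$
\varphi_j(x)^2\le Cs_j(\theta),\qquad \varkappa_j(x):=\sum_{i\le j}\varphi_i(x)^2\ge c(j+1)s_j(\theta). \tag{4.3}
$$

*Fejér kernel.* The trigonometric polynomial $f_m(\theta)=\Big(\frac{\sin((m+1)\theta/2)}{(m+1)\sin(\theta/2)}\Big)^2$ has degree $m$, mean $1/(m+1)$ and values in $[0,1]$. For $|\theta|\le\pi$,
$$
f_m(\theta)\le\frac{\pi^2}{(m+1)^2\theta^2},\qquad 1-f_m(\theta)\ge c\min\{1,m|\theta|\}^2. \tag{4.4}
$$

*Jensen inequality.* Let $F$ be a finite exponential sum with real frequencies in $[-l,l]$. For nonreal $\zeta$, the value $\log|F(\zeta)|$ is at most $l|\operatorname{Im}\zeta|$ plus the Poisson integral of $\log|F|$ over $\mathbb R$. Averaging over $|\zeta|=\varrho$ and using subharmonicity gives
$$
\log|F(0)|\le l\varrho+\int_{\mathbb R}\log|F(\varrho\tau)|\,d\varpi(\tau). \tag{4.5}
$$
Here $\varpi$ is the average of the Poisson measures with poles on the unit circle. It is a fixed probability measure, and its density is comparable to $\tau^{-2}$ for $|\tau|\ge2$.

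## 5. Stability and accuracy of the algorithm

### 5.1. The initial estimate

The first lemma uses the leave-one-out resolvent argument familiar from the Marchenko–Pastur law.

**Lemma 5.1.** *If $X$ has rate $4$ and $t=2M^{-1/6}$, then $\Pr[q_X^{l_0,t}(y)>2]\le e^{-2M^{1/3}}$ for every $y$.*

*Proof.* Write $Z=(G_X+tI)^{-1}$ and $q=\xi^TZ\xi$. The Sherman–Morrison formula gives $-\langle Z\xi(y),\xi(z)\rangle^2\le\nabla_zq(y)\le0$. By (2.2),
$$4\int(\nabla_zq(y))^2d\mu(z)\le\frac{4}{Mt^4}=\frac{M^{-1/3}}4=:\sigma^2 .$$
In particular $\operatorname{Var}q(y)\le\sigma^2$.

Let $\zeta$ be the largest eigenvalue of $\mathbb EZ$, with unit eigenvector $a$. Then $\mathbb Eq\le\zeta$ everywhere. The Mecke formula gives
$$
1\ge\mathbb E\,a^TG_XZa=4\int\langle a,\xi\rangle\,\mathbb E\frac{\langle\xi,Za\rangle}{1+q}\,d\mu .
$$
Replacing $1/(1+q)$ by $1/(1+\mathbb Eq)$ changes the right side by at most $4\sigma/t=1$, by the Cauchy–Schwarz inequality. After this replacement the right side is at least $4\zeta/(1+\zeta)$. Hence $4\zeta/(1+\zeta)\le2$, that is, $\zeta\le1$. Lemma 4.1(a) completes the proof. ∎

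### 5.2. Localization

The next lemma replaces the global term $t\|p\|^2$ by a much smaller local term. It costs a small additional sample and a small loss of degree.

**Lemma 5.2.** *Let $A\ge1$, $h\ge8$ and $e^{-h/8}\le t\le1$. Let $X$ be a Poisson sample with*
$$\Pr[q_X^{l,t}(z)>A]\le e^{-h}\qquad\text{for all }z.$$
*Suppose that for each $y$ there is $\chi\in P_\Delta$ with $\chi(y)=1$, $0\le\chi\le1$ and $\int\chi^2d\mu\le e^{h/8}$. Assume $k\le l':=l-2\Delta$ and $l\le l_0$. Let $X'$ be an independent sample of rate $8\lceil h\rceil tA$.*

*Then for each $y$ there are an event $\mathcal E$, a random variable $a\ge0$ and a deterministic probability measure $\rho$ such that*
$$\Pr[\mathcal E^c]\le20e^{-h/4},\qquad \mathbb E[a\mid X]\le18A,$$
*and on $\mathcal E$,*
$$
\frac{p(y)^2}{\kappa(y)}\le a\|p\|_{X\cup X'}^2+e^{-h/8}\int\frac{p^2}{\kappa}\,d\rho\qquad\text{for all }p\in P_{l'}. \tag{5.1}
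$$
*Consequently,*
$$
\sup_y\mathbb E\,q_{X\cup X'}^{l',t'}(y)\le40A\qquad\text{whenever }t'\ge20e^{-h/4}. \tag{5.2}
$$

*Proof.* On the subspace $W=\chi^2P_{l'}$ of $P_l$, define a positive operator $Q$ by
$$\langle\chi^2p,Q\chi^2p\rangle=e^{-h/2}\|\chi p\|^2.$$
Let $T=(I+Q)^{-1}$ on $W$ and $T=0$ on $W^\perp$. If $(e_i)$ is an orthonormal basis of $\chi P_{l'}$, then $\sum_ie_i^2\le K_l\le\kappa$. Therefore
$$\operatorname{tr}T^2\le\operatorname{tr}Q^{-1}=e^{h/2}\sum_i\|\chi e_i\|^2\le e^{5h/8}.$$
Since $Q^2(I+Q)^{-2}\preceq Q$, we also have
$$
\|(I-T)\chi^2p\|\le e^{-h/4}\|\chi p\|. \tag{5.3}
$$

Write $Z=(G_X+tI)^{-1}$ and $q=\xi^TZ\xi$. Let $\mathcal G$ be the event that
$$q(y)\le A\qquad\text{and}\qquad\int_{\{q>A\}}|T\xi|^2d\mu\le tA .$$
The integral has mean at most $e^{-h}\operatorname{tr}T^2$, so $\Pr[\mathcal G^c]\le2e^{-h/4}$. Fix $X$ in $\mathcal G$, and let $\mathbb E'$ denote expectation over $X'$.

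Split $X'$ into $n=\lceil h\rceil$ independent samples $X'_0,\dots,X'_{n-1}$, each of rate $s'=8tA$. Define
$$
\psi_0=tZ\xi(y),\qquad \eta_j=(I-G_{X_j'}/s')\,T\psi_j,\qquad \psi_{j+1}=tZ\eta_j .
$$
Then $|\psi_0|^2\le\min\{1,tA\}$. Given $\psi_j$, the vector $\eta_j$ is a centered Poisson sum. Using $q\le1/t$ on the set $\{q>A\}$, we obtain
$$
\mathbb E'[\eta_j^TZ\eta_j\mid\psi_j]=\frac1{s'}\int q\,\langle\xi,T\psi_j\rangle^2d\mu\le\frac{2A}{s'}|\psi_j|^2=\frac{|\psi_j|^2}{4t}.
$$
Since $|\psi_{j+1}|^2\le t\,\eta_j^TZ\eta_j$, it follows that
$$
\mathbb E'|\psi_j|^2\le4^{-j}\min\{1,tA\},\qquad
\mathbb E'\eta_j^TZ\eta_j\le\frac{4^{-j}A}4,\qquad
\mathbb E'\frac{\|T\psi_j\|_{X_j'}^2}{s'^2}\le\frac{4^{-j}}8. \tag{5.4}
$$

The definitions telescope to
$$
\xi(y)=G_XZ\xi(y)+\sum_{j<n}\Big(\frac{G_{X_j'}T\psi_j}{s'}+G_XZ\eta_j+(I-T)\psi_j\Big)+\psi_n .
$$
Take the inner product with $\chi^2p$. By (5.3), $ZG_XZ\preceq Z$ and $0\le\chi\le1$,
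$$\frac{|p(y)|}{\sqrt{\kappa(y)}}\le u_1\|p\|_{X\cup X'}+u_2\|\chi p\|,$$
where
$$
u_1=\sqrt A+\sum_{j<n}\Big(\frac{\|T\psi_j\|_{X_j'}}{s'}+(\eta_j^TZ\eta_j)^{1/2}\Big),\qquad
u_2=e^{-h/4}\sum_{j<n}|\psi_j|+|\psi_n| .
$$
Minkowski's inequality and (5.4) give $\mathbb E'u_1^2\le9A$ and $\mathbb E'u_2^2\le9e^{-h/2}$.

Set $a=2u_1^2\mathbf 1_{\mathcal G}$ and $\mathcal E=\mathcal G\cap\{2u_2^2\le e^{-h/4}\}$, and let $\rho$ be the normalization of $\chi^2\mu$. Markov's inequality gives the bound on $\Pr[\mathcal E^c]$. Since $\|\chi p\|^2=\int\chi^2(p^2/\kappa)\,d\mu$, inequality (5.1) follows.

Finally, let $m$ be the supremum in (5.2), which is at most $1/t'$. By (5.1),
$$m\le18A+e^{-h/8}m+20e^{-h/4}/t'.$$
This proves (5.2). ∎

### 5.3. From a bound in mean to a tail bound

Lemma 5.2 turns a tail bound into a bound in mean at a much smaller value of $t$. The next lemma recovers a tail bound at that value. Its proof needs $d\ge2$.

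**Lemma 5.3.** *Let $\delta=\min\{c_1/8,1/32\}$. There is a constant $C_2$ with the following property. Suppose that $\max\{C_2,d^{10}\}\le H\le k$, $t=e^{-H}$, $s\le5$, $k\le l\le l_0$, and*
$$\sup_y\mathbb E\,q_{X_s}^{l,t}(y)\le e^{\delta H}.$$
*If $X$ has rate $s+2H^{-1/5}$, then $\Pr[q_X^{l,t}(y)>e^{(1-\delta)H}]\le e^{-H^{3/2}}$ for every $y$.*

*Proof.* We omit the superscripts $l,t$ in this proof. Take $\nu,\nu'$ from (P4) with $L=\delta H/C_1$. Since $2\le d\le H^{1/10}$, we have $V\nu'\le\mu$ with $V=cH^2$.

Call a configuration $Y$ *deficient* if $\nu'\{q_Y>e^{H/2}\}>1/2$. Subsets of a deficient configuration are deficient. If $X$ is not deficient, then (P4) and $q_X\le e^H$ give
$$
\log q_X(y)\le\int\log q_X\,d\nu+\delta H\le H-\frac{c_1H}4+\delta H\le(1-\delta)H .
$$
It remains to bound the probability that $X$ is deficient.

Put $\epsilon=H^{-1/5}$ and $m=\lfloor\epsilon V/2\rfloor$. Split $X$ into independent samples $U$ and $U'$ of rates $s+\epsilon$ and $\epsilon$. The sample $U'$ contains a Poisson process of intensity $\epsilon V\nu'$. We can therefore choose independent points $y_1,\dots,y_m$ with law $\nu'$, independent of $U$, which all lie in $U'$ except with probability $e^{-\epsilon V/8}$. Define
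$$
F(U)=\log\frac{\det(G_{U\cup\{y_1,\dots,y_m\}}+tI)}{\det(G_U+tI)}
=\sum_{i=1}^m\log\big(1+q_{U\cup\{y_1,\dots,y_{i-1}\}}(y_i)\big).
$$
As long as $U\cup\{y_1,\dots,y_{i-1}\}$ is deficient, the $i$-th term exceeds $H/2$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality,
$$
\Pr[X\text{ is deficient}]\le e^{-\epsilon V/8}+e^{-m/8}+\Pr[F(U)\ge mH/8]. \tag{5.5}
$$

Now fix $y_1,\dots,y_m$. We have
$$\nabla_zF(U)=\log\big(1+q_{U\cup\{y_1,\dots,y_m\}}(z)\big)-\log\big(1+q_U(z)\big)\in[-2H,0].$$
By monotonicity and the hypothesis, $\mathbb EF(X_s)\le m\log(1+e^{\delta H})\le mH/16$. Apply Lemma 4.1(b) to $F/(2H)$, with $\beta=\epsilon/(s+\epsilon)\ge\epsilon/6$. It bounds the last term of (5.5) by $e^{-\beta m/32}$.

All three terms in (5.5) are thus at most $e^{-cH^{8/5}}$. This suffices when $C_2$ is large. ∎

### 5.4. Stability

A crude bound will cover the event that every stage of the induction fails. Its proof is a sample-compression argument.

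**Lemma 5.4.** *Let $Y$ consist of $9N$ independent points with law $v$. Then $\mathbb E\sup_yq_Y(y)\le e^{L_*}$, where $L_*=Ckd_*\log N$.*

*Proof.* Let $\lambda$ be the minimum of $\sum_{x\in Y}p(x)^2/K(x)$ over unit vectors $p\in P$. Then $q_Y\le1/\lambda$, and $\lambda>0$ almost surely by (P5).

If $0<\lambda<u$, the bounded polytope $\{p\in P:p^2\le K\text{ on }Y\}$ has a vertex $p$ with $\|p\|^2>1/u$. A vertex is determined by $N$ sample points and $N$ signs, for which there are at most $2^{10N}$ choices. For each choice, the other $8N$ points are independent of $p$ and must all satisfy $p^2/K\le u\|p\|^2$. By (P5) and $N\ge kd_*$,
$$
\Pr[\lambda<u]\le\min\big\{1,N^Cu^{1/(4kd_*)}\big\}^{8N}\le\big(N^{4Ckd_*}u\big)^2 .
$$
Integrating this tail proves the lemma. ∎

**Theorem 5.5.** *If $Y$ consists of $S\ge CN$ independent points with law $v$, then*
$$\sup_{y\in\Omega}\mathbb E\,q_Y(y)\le\frac{CN}S,\qquad \mathbb E\operatorname{tr}\mathbf G^{-1}\le CN .$$

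*Proof.* The argument is an induction on scales, in the manner of multiscale analysis for random operators. Every inequality between parameters below holds once $B$, and hence $M$, exceeds a constant depending only on $\gamma$. We fix such a $B$.

*Parameters.* Put $H_0=H_1=M^{1/100}$, and $H_{j+1}=2H_j/\delta$ for $j\ge1$. Let $J$ be the largest $j\ge1$ with $H_j\le k$, and let $J=0$ if there is none. Set
$$
(t_0,A_0,h_0)=(2M^{-1/6},\,2,\,M^{1/12}),\qquad
(t_j,A_j,h_j)=(e^{-H_j},\,e^{(1-\delta)H_j},\,H_j^{3/2})\quad(j\ge1).
$$
At stage $j$ we use the polynomials $\chi$ of (P3) with $m_j=\lfloor k/(d^2H_j)\rfloor$, and we put $l_{j+1}=l_j-4dm_j$. The total loss of degree is an integer bounded by $12k/(dH_1)\le k/d$. Hence $l_j\ge k$ for all $j$.

We check that $\int\chi^2d\mu\le e^{h_j/8}$. If $J=0$, then $k<H_1$ and (2.1) gives
$$\log\int\chi^2d\mu\le\log(BN)\le C\log^2M\le h_0/8.$$
If $J\ge1$, then $d_*\le C\log M<k$. Thus $d=d_*\le C\log M$, and so $d^{10}\le H_1$. By (P3),
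$$\log\int\chi^2d\mu\le\log(2B)+d\log(Cd^2H_j)\le C\log^2H_j\le h_j/8 .$$

*Induction.* Start with a sample of rate $4$. By Lemma 5.1, it satisfies the hypothesis of Lemma 5.2 with $(l_0,t_0,A_0,h_0)$.

Suppose the current sample satisfies that hypothesis with $(l_j,t_j,A_j,h_j)$. Add the sample $X'$ of Lemma 5.2. For each $y$ this produces $\mathcal E_j$, $a_j$ and $\rho_j$.

If $j<J$, note that $t_{j+1}\ge20e^{-h_j/4}$ and $40A_j\le e^{\delta H_{j+1}}$. Hence (5.2) gives the hypothesis of Lemma 5.3 with $l=l_{j+1}$ and $H=H_{j+1}$. After adding a sample of rate $2H_{j+1}^{-1/5}$, we have the hypothesis of Lemma 5.2 for stage $j+1$.

Throughout, the total rate is at most
$$4+\sum_{j\ge0}8\lceil h_j\rceil t_jA_j+2\sum_{j\ge1}H_j^{-1/5}\le5 .$$

*A sample of fixed size.* Realize these Poisson samples as consecutive blocks of one independent sequence with law $v$. They lie among its first $20BN$ terms on an event $\mathcal F$ with $\Pr[\mathcal F^c]\le e^{-BN}$. Let $Y$ consist of these $20BN$ terms and an independent sample $Y_0$ of size $9N$. By Lemma 5.4, $m^*=\sup_y\mathbb Eq_Y(y)$ is finite.

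Fix $y$. On $\mathcal F\cap\mathcal E_J$, apply (5.1) at the first stage $j$ for which $\mathcal E_j$ occurs. Elsewhere use $q_Y\le q_{Y_0}$. This gives
$$
q_Y(y)\le a_0+\sum_{j=1}^Ja_j\mathbf 1_{\mathcal E_{j-1}^c}+\sum_{j=0}^Je^{-h_j/8}\int q_Y\,d\rho_j+q_{Y_0}(y)\mathbf 1_{\mathcal F^c\cup\mathcal E_J^c}.
$$
The event $\mathcal E_{j-1}$ is determined before the sample $X'$ of stage $j$ is drawn. Hence $\mathbb Ea_j\mathbf 1_{\mathcal E_{j-1}^c}\le18A_j\Pr[\mathcal E_{j-1}^c]$, and
$$
m^*\le36+360\sum_{j\ge1}e^{H_j-h_{j-1}/4}+m^*\sum_{j\ge0}e^{-h_j/8}+e^{L_*}\big(e^{-BN}+20e^{-h_J/4}\big).
$$
The second term is at most $1$ and the third is at most $m^*/2$.

The last term is also at most $1$. Indeed, $L_*\le BN/2$ by (2.1). If $J=0$, then $L_*\le CH_1\log^3M\le h_0/8$. If $J\ge1$, then $H_J>\delta k/2$ and $d\le C\log k$, so $L_*\le Ck\log^3k\le h_J/8$.

We conclude that $m^*\le76$ for samples of size $S_1=(20B+9)N$.

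*Larger samples.* For $S\ge S_1$, choose $n=\lfloor S/S_1\rfloor$ disjoint subsamples $Y^{(i)}$ of size $S_1$. The definition of $q$ gives $1/q_Y\ge\sum_i1/q_{Y^{(i)}}$. Hence $q_Y\le n^{-2}\sum_iq_{Y^{(i)}}$ and $\mathbb Eq_Y\le76/n$.

The second assertion follows from $\operatorname{tr}\mathbf G^{-1}=S\int q_Y\,dv$. ∎

### 5.5. Accuracy

The leave-one-out step in the next proof is adapted from Forster and Warmuth [8].

**Theorem 5.6.** *If $S\ge CN$, the output of Algorithm 1 satisfies (1.2) for every $f\in L^2_w$.*

*Proof.* Let $g=f-\Pi f$. Let $Y$ be one of $Y_1,Y_2,Y_3$, and let $z$ be a further independent point with law $v$. The Sherman–Morrison formula gives
$$(f-\Pi_{Y\cup\{z\}}f)(z)=\frac{(f-\Pi_Yf)(z)}{1+q_Y(z)} .$$
By the definition of least squares, $\|f-\Pi_{Y\cup\{z\}}f\|_{Y\cup\{z\}}^2\le\|g\|_{Y\cup\{z\}}^2$. Take expectations and use the exchangeability of the points. The result is
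$$
\mathbb E\int\frac{(f-\Pi_Yf)^2}{(1+q_Y)^2}\,dw\le\|g\|^2. \tag{5.6}
$$

The selected index minimizes $q_{Y_i}$. Therefore, at every point,
$$
(f-\widetilde f)^2\le\sum_{i=1}^3\frac{(f-p_i)^2}{(1+q_{Y_i})^2}\prod_{j\in\{1,2,3\}\setminus\{i\}}(1+q_{Y_j}).
$$
The three factors of each term are independent. Theorem 5.5 and (5.6) give
$$
\mathbb E\|f-\widetilde f\|^2\le C\|g\|^2. \tag{5.7}
$$

Given $\widetilde f$, the average in Step 4 has mean $\Pi(f-\widetilde f)$, so $\mathbb E\widehat f=\Pi f$. Since $\|K(\cdot,z)\|^2=K(z)$,
$$
\mathbb E\|\widehat f-\Pi f\|^2\le\frac{\|K\,dw/dv\|_\infty}{|Y_4|}\,\mathbb E\|f-\widetilde f\|^2. \tag{5.8}
$$
Here $K\,dw/dv=N$ and $|Y_4|\ge S/4$. Combining (5.7), (5.8) and Pythagoras' theorem proves (1.2). ∎

**Remark 5.7.** On the ball, one equilibrium sample serves many weights. Let $v$ be the equilibrium measure, and let $av\le w\le bv$ with $a>0$. Perform Steps 1–3 as in case (A), take the even part of $\widetilde f$, and perform Step 4 in $L^2_w$. Then (5.7) holds with an extra factor $b/a$, and $K\,dw/dv\le2(b/a)N$ in (5.8). Thus, under the same condition $S\ge CN$, the estimator is unbiased and its error factor is $1+C(b/a)^2N/S$.

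## 6. Examples: the sphere and the cube

We now prove (P1)–(P5). Once (P1) is known, (P2) follows from the estimate
$$
\int\frac{p^4}{K_l}\,dw\le C\big(N_l^{-1/2}+e^{-cd}\big)\qquad(l\ge1,\ p\in P_l,\ \|p\|=1). \tag{6.1}
$$
In (P4) we use (4.5) with $\varrho=L/(2k)\le1/2$. In (P5) we may assume $u\le1$.

### 6.1. The sphere

Here $K_l=N_l=\binom{l+d}d+\binom{l+d-1}d$. The angle $\theta$ from a fixed point has density $b_d\sin^{d-1}\theta$, where $c\le b_d\le C\sqrt d$.

**(P1)** This follows from $N_{l+1}\le(1+d/l)N_l$.

**(P2)** By (4.2), the left side of (6.1) is at most $g_l^2/N_l$. If $l\le d/81$, then $g_l^2\le9^l\le N_l^{1/2}$. In general,
$$
\frac{g_l^2}{N_l}\le\prod_{j<l}\frac{(j+3d/4)^2(j+1)}{(j+d/4)^2(j+d+1)}
=\prod_{j<l}\Big(1-\frac{d^3/16-d(j+d/2)}{(j+d/4)^2(j+d+1)}\Big)\le Ce^{-c\min\{l,d\}},
$$
because $\sum_{j\ge0}d/(j+d/4)^2\le C$. This covers $l>d/81$.

**(P3)** Take $\chi=f_m(\theta)^d$, where $\theta$ is the angle from $y$, and integrate using (4.4).

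**(P4)** Apply (4.5) to $F(\tau)=p(y\cos\tau+\omega\sin\tau)$, and average over unit vectors $\omega\perp y$. Thus $\nu$ is the law of $y\cos(\varrho\tau)+\omega\sin(\varrho\tau)$, where $\tau$ has law $\varpi$. Let $\nu'$ be this law conditioned on $\tau\in[2,3]$. Then $\nu'\le(C/\varrho)^dw$. Since $N\ge(k/d)^d$, this is the required bound.

**(P5)** Apply (4.1) on the great circles through a maximum point of $|p|$. This gives $w\{|p|\le\eta^{2k}\|p\|\}\le C\sqrt d\,\eta$. Take $\eta=(Nu)^{1/(4k)}$.

### 6.2. The cube

Write $z_i=\cos\theta_i$, $\varphi_\alpha=\prod_i\varphi_{\alpha_i}(z_i)$ and $p=\sum_\alpha c_\alpha\varphi_\alpha$. The univariate weight is $dw_1=c\sin^\gamma\theta\,d\theta$. By (4.3), $\varphi_j^2\,dw_1\le C\,d\theta$.

For $\tau>0$ put $\varkappa^\tau=\sum_{j\ge0}e^{-j/\tau}\varphi_j^2$. Since $s_j\le(1+j/(m+1))^\gamma s_m$, the estimates (4.3) give
$$
\varkappa^\tau\asymp\varkappa_m\asymp(m+1)s_m\qquad\text{whenever }\tau+1\asymp m+1. \tag{6.2}
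$$

**(P1)** By (4.3), $j\varphi_j^2\le C\varkappa_{j-1}$ for $j\ge1$. Therefore
$$(l+1)(K_{l+1}-K_l)=\sum_{i=1}^d\sum_{|\alpha|=l+1}\alpha_i\varphi_\alpha^2\le CdK_l .$$
Iterating gives
$$
K_{l+j}\le e^{Cjd/l}K_l, \tag{6.3}
$$
which contains (P1).

**(P3)** For $x=\cos\theta$ define
$$\chi_{m,x}(\cos\theta')=1-\big(1-f_m(\theta'-\theta)\big)\big(1-f_m(\theta'+\theta)\big).$$
This polynomial has degree at most $2m$, takes values in $[0,1]$ and equals $1$ at $x$. Its mean in $\theta'$ is at most $2/(m+1)$. Take $\chi(z)=\prod_i\chi_{m,y_i}(z_i)$, and use $Kw\le C^dN\,d\theta$.

**(P4)** Let $m=\lfloor k/d\rfloor$. We have $\prod_i\varkappa_m(z_i)\le K(z)\le e^d\prod_i\varkappa^{m+1}(z_i)$. By (6.2),
$$
c^d\prod_i(m+1)s_m(\theta_i)\le K(z)\le C^d\prod_i(m+1)s_m(\theta_i). \tag{6.4}
$$

Write $y=\cos\theta$ coordinatewise. Let $\nu$ be the law of $\cos(\theta+\varrho\tau\omega)$, where $\tau$ has law $\varpi$ and $\omega$ is uniform on $[-1,1]^d$. The function $\tau\mapsto p(\cos(\theta+\tau\omega))$ has frequencies in $[-l_0,l_0]$. Hence (4.5) gives
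$$\log p(y)^2\le\int\log p^2d\nu+2L.$$
By (6.4) and $s_m(\theta_i+t)\le(1+(m+1)|t|)^\gamma s_m(\theta_i)$,
$$
\int\log K\,d\nu-\log K(y)\le Cd+\gamma d\int\log\big(1+(m+1)\varrho|\tau|\big)d\varpi(\tau)\le CL .
$$
Together these prove the inequality in (P4).

Given $\tau\in[2,3]$, the angles $\theta_i'=\arccos\cos(\theta_i+\varrho\tau\omega_i)$ are independent, with densities at most $C/\varrho$. With probability at least $1/2$, all of them satisfy $\sin\theta_i'\ge c\varrho/d$. Define $\nu'$ by conditioning on this event and on $\tau\in[2,3]$. Then $\nu\ge c_1\nu'$ and $\nu'\le(C/\varrho)^dd\theta'$.

Since $L\ge d^2$, we have $\sin\theta_i'\ge c/(m+1)$ on the support of $\nu'$. There (6.4) gives $Kw\ge(c(m+1))^dd\theta'$. Hence $\nu'\le(Cd/L)^dKw$.

**(P5)** For $|\alpha|\le k$, (4.3) gives $\|\varphi_\alpha\|_\infty\le\prod_i(\alpha_i+1)^C\le N^C$. In particular $K\le N^C$.

Let $\|p\|=1$ and $b=2N\max_{|\beta|\le k}\|\varphi_\beta\|_\infty$. Choose $\alpha$ maximizing $|c_\alpha|b^{|\alpha|}$. Then $|c_\alpha|\ge N^{-Ck}$, and $|c_{\alpha+\beta}|\le|c_\alpha|/b$ for $\beta\ne0$.

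Expand $p$ in the variables of $\operatorname{supp}\alpha$, of which there are at most $d_*$. The coefficient of $\varphi_\alpha$ is a polynomial in the other variables. By the choice of $b$, its modulus is everywhere at least $|c_\alpha|/2$.

Extract this coefficient one variable at a time. A univariate coefficient is bounded by the supremum norm, so (4.1) applies at each step, conditionally on the other variables. A union bound yields
$$w\{|p|<\eta^{2kd_*}N^{-Ck}\}\le Cd_*\eta .$$
Take $\eta=N^{C'}u^{1/(4kd_*)}$ with $C'$ large, and use $K\le N^C$ and $v\le N^Cw$.

**(P2), low degree.** Suppose $l\le c_0d$, where $c_0$ is a small constant. For a univariate polynomial $a_0+g$ with $g=\sum_{j\ge1}a_j\varphi_j$, expanding the fourth power gives
$$\|a_0+g\|_{L^4}^2\le a_0^2+4\|g\|_\infty^2\le\sum_{j\ge0}C^ja_j^2 .$$
This inequality tensorizes by Minkowski's inequality, so $\|p\|_{L^4_w}^2\le C^l$.

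By Hoeffding's inequality, outside a set of $w$-measure $e^{-cd}$ at least $cd$ coordinates satisfy $\varphi_1(z_i)^2\ge1/2$. There $K_l\ge(cd/l)^l$. On the exceptional set use $p^4/K_l\le p^2$ and the Cauchy–Schwarz inequality. Thus
$$\int\frac{p^4}{K_l}\,dw\le(Cl/d)^l+C^le^{-cd}.$$
Since $N_l\le(2ed/l)^l$, this proves (6.1) when $c_0$ is small. We fix such a $c_0$.

For high degrees we need a univariate inequality with a constant below one.

**Lemma 6.1.** *For every $\tau_0>0$ there is $r=r(\tau_0,\gamma)\ge2$ such that, for all $\tau\ge\tau_0$ and all polynomials $g=\sum_ja_j\varphi_j$,*
$$\int g^{2r}(\varkappa^\tau)^{1-r}dw_1\le\frac12\Big(\sum_je^{j(1-1/r)/\tau}a_j^2\Big)^r .$$

*Proof.* Consider the probability distribution $\pi_{\tau,x}(j)=e^{-j/\tau}\varphi_j(x)^2/\varkappa^\tau(x)$. By (4.3) and (6.2), for all $\tau>0$,
$$
\sum_jj^2\pi_{\tau,x}(j)\le C\tau^2,\qquad \sum_jj\,\pi_{\tau,x}(j)\ge c\tau-1. \tag{6.5}
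$$
The second bound holds because every atom is at most $C/\tau$.

In the rest of this proof, constants may depend on $\tau_0$ but not on $r$. Let $\tau'=\tau/(1-1/r)$ and $\|g\|_*^2=\sum_je^{j/\tau'}a_j^2$, and assume $\|g\|_*=1$. The derivative of $\log\varkappa^\tau$ with respect to $1/\tau$ is minus the mean of $\pi_{\tau,x}$. Hence $\varkappa^{\tau'}\le e^{C/r}\varkappa^\tau$.

Put $F=g^2/\varkappa^{\tau'}$. Then $F\le1$, $\int F\varkappa^{\tau'}dw_1\le1$ and $\varkappa^{\tau'}dw_1\le C\tau\,d\theta$. For $0<\eta<1$, the integral in the lemma is therefore at most
$$
C\int F^r\varkappa^{\tau'}dw_1\le C(1-\eta)^{r-1}+C\tau\,\big|\{\theta\in[0,\pi]:F(\cos\theta)>1-\eta\}\big|. \tag{6.6}
$$

Suppose $F>1-\eta$ at both $x=\cos\theta$ and $x'=\cos\theta'$. In the Hilbert norm $\|\cdot\|_*$, the normalized evaluation functionals at $x$ and $x'$ are then each within $\sqrt{2\eta}$ of $\pm g$. So every polynomial $h$ with $h(x')=0$ satisfies
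$$|h(x)|\le C\sqrt{\eta\,\varkappa^{\tau'}(x)}\,\|h\|_* .$$
Let $m=\lceil\tau\rceil$ and take
$$h=\big(\chi_{m,x}-\chi_{m,x}(x')\big)\sum_{j\le m}\varphi_j(x)\varphi_j .$$
Its degree is at most $3m$, so $\|h\|_*^2\le C\varkappa_m(x)$. By (4.4) and (6.2),
$$c\min\{1,m|\theta-\theta'|\}^4\le1-\chi_{m,x}(x')\le C\sqrt\eta .$$
For small $\eta$, the last term of (6.6) is thus at most $C\eta^{1/8}$. Choose first $\eta$ small and then $r$ large. ∎

**(P2), high degree.** Suppose $m:=l/d>c_0$, and put $\mathcal K^\tau(z)=e^{l/\tau}\prod_i\varkappa^\tau(z_i)$. We compare $K_l$ with these products by exponential tilting.

Fix $z$, and let the $\alpha_i$ be independent with laws $\pi_{\tau,z_i}$. By (6.5) and continuity, some $\tau\in[cm,Cm]$ gives $\mathbb E|\alpha|=l$. By Chebyshev's inequality, $\big||\alpha|-l\big|\le Cm\sqrt d$ with probability at least $1/2$. Together with (6.3), this gives
$$\mathcal K^\tau(z)\le2e^{C\sqrt d}K_{l+\lfloor Cm\sqrt d\rfloor}(z)\le e^{C\sqrt d}K_l(z).$$

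On the range $[cm,Cm]$, the derivative of $\log\mathcal K^\tau$ with respect to $1/\tau$ is $O(l)$. We may therefore choose $\tau$ from a set $\mathcal T$ of at most $Cd$ values that does not depend on $z$.

Take $r$ from Lemma 6.1 with $\tau_0=cc_0$. That inequality tensorizes by Minkowski's inequality. Since $|\alpha|\le l$ for every term of $p$, it gives $\int p^{2r}(\mathcal K^\tau)^{1-r}dw\le2^{-d}$. Jensen's inequality for the probability measure $p^2w$ now yields
$$
\Big(\int\frac{p^4}{K_l}\,dw\Big)^{r-1}\le\int p^{2r}K_l^{1-r}dw
\le e^{Cr\sqrt d}\sum_{\tau\in\mathcal T}\int p^{2r}(\mathcal K^\tau)^{1-r}dw
\le Cd\,e^{Cr\sqrt d}\,2^{-d}.
$$
As $r$ is a constant, (6.1) follows. This completes the proof of (P1)–(P5), and of the main theorem.

## 7. Conclusion

For total-degree approximation on the ball and the cube, a fixed number of independent samples per unknown gives near-best accuracy, whatever the degree and the dimension $d\ge2$. On the ball the samples come from the equilibrium measure, as proposed in [14].

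The constant produced by the proof is very large, and we have not studied the cost of the integrals in Step 4. The argument does not cover $d=1$, general compact domains or general index sets. It also leaves open whether a single least-squares fit satisfies the error bound in (1.2) with a constant independent of $d$ and $k$.
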